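# Keyless Covert Communication Over Quantum MACs at All Error and Detection Levels

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider keyless covert communication over a finite-dimensional quantum multiple-access channel (MAC) in which each transmitter knows an arbitrary subset of the messages. ZivariFard and Wang studied the case in which the error probability $\epsilon$ and the warden's trace distance $\delta$ both vanish, with a converse for deterministic encoders on classical-quantum channels. Under a strict feasibility condition, we determine the capacity region for product-state encoders, which include deterministic ones, for every pair $\epsilon,\delta<1$. The region is single-letter, takes finitely many values as $(\epsilon,\delta)$ varies, and can be non-convex. It is constant for $\epsilon+\delta<1$, where an exponential strong converse holds. If the receiver is also less noisy than the warden, we determine the region for $\epsilon+\delta<1$ when each transmitter may randomize arbitrarily over product-state codewords. For classical-quantum channels this covers all encoders with private randomness. Our converses need neither strict feasibility nor the less noisy condition. At $\epsilon=\delta=0$, our region also corrects the earlier formula.

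## I. Introduction

A covert code must deliver a message while leaving a warden unsure whether anything was sent. On most memoryless channels this limits the throughput to $O(\sqrt n)$ bits in $n$ uses [1]–[3], also when there are several transmitters [4]. Positive rates become possible when informative inputs can imitate the innocent input [3], when a jammer helps [5], or when the transmitter knows the channel state [6].

The square-root law also governs bosonic and classical-quantum channels under the usual assumptions [7], [8]. ZivariFard and Wang [9] observed that transmitters with overlapping message sets can cooperate to reach positive rates without a key. For vanishing error probability $\epsilon$ and vanishing trace distance $\delta$, they give an inner bound based on product-state codewords [9, Theorem 2]. They also give a capacity formula for classical-quantum MACs with deterministic encoders [9, Theorem 3].

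In this paper, we strengthen these results in three ways, for arbitrary message sets and finite-dimensional channels.

1. For product-state encoders, we determine the capacity region for **every** $\epsilon,\delta\in[0,1)$ (Theorem 2). The direct part assumes strict feasibility, meaning that the rate inequalities can be satisfied strictly at some point. The formula can fail without this assumption.
2. We prove an exponential strong converse for these encoders, without assuming strict feasibility. Outside the single-letter region for $\epsilon=\delta=0$, all sufficiently long codes have $\epsilon+\delta\ge1-e^{-cn}$ (Corollary 1).
3. For strictly feasible channels with a less noisy receiver, and $\epsilon+\delta<1$, we determine the capacity region under arbitrary private randomization over product-state codewords (Theorem 3). Randomization can double the rate available from product states, even when these include channel prefixing.

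Our converses extract two sets of message tuples from a code, one useful to the receiver and one hidden from the warden. We draw $K$ copies of each message and condition on the event that the whole resulting box of tuples lies in the required sets. The box serves as the time-sharing variable, and positions within it serve as exactly independent auxiliary variables. This combines a change of measure, as in Tyagi and Watanabe [11], with the convexity bound for counting boxes that goes back to Erdős [12]. Our direct parts use Sen's simultaneous decoder [13], [14] and the mean-zero decomposition of [15], [16].

The closest earlier work is [9], together with its follow-up [10], which studies when positive rates are feasible and treats stochastic encoders for classical point-to-point channels. Without covertness, the classical MAC with general message sets was solved by Han [17]. We use his independent auxiliaries in place of the superposition structure of [9], [18]. Strong converses for MACs with private messages are due to Dueck [19] and Ahlswede [20], and to Ahlswede and Cai [21] for quantum outputs. Their wringing method makes the channel inputs nearly independent. With general message sets the inputs are meant to be dependent, and the box argument takes its place.

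Resolvability for classical MACs is studied in [22], and point-to-point stealth in [23]. Tahmasbi and Bloch [24] showed that, in the square-root regime, sacrificing a fraction of the messages defeats the strong converse under average error. The modes introduced below use the same idea.

*Notation:* Logarithms are natural, except that rates in Section V are in bits. We write $[k]=\{1,\dots,k\}$, $U_{\mathcal S}=(U_s)_{s\in\mathcal S}$ and $R(\mathcal S)=\sum_{s\in\mathcal S}R_s$. The set of states on $\mathcal H$ is $\mathcal D(\mathcal H)$, and $\|\cdot\|_p$ is the Schatten norm. A test is an operator $0\le\Theta\le\mathbb I$, and $\{L\ge a\}$ is a spectral projector of $L$.

Section II states the problem and Section III introduces the single-letter objects. Section IV contains the main results, Section V gives examples, and Section VI concludes. The main proofs are in the appendices.

## II. Problem Statement

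Let $\mathcal N_{A_{[T]}\to BE}$ be a finite-dimensional quantum channel with $T$ transmitters, and let $d=\max\{\dim B,\dim E\}$. The receiver observes $B$ and the warden observes $E$. The messages $M_1,\dots,M_S$ are independent and uniform. Transmitter $t$ knows $M_{\mathcal I_t}$, where $\mathcal I_t\subseteq[S]$ is arbitrary. The terminals share no key, common randomness or entanglement.

Transmitter $t$ has a compact alphabet $\mathcal X_t\subseteq\mathcal D(\mathcal H_t)$ containing its innocent state $\phi_{0,t}$. For $x\in\prod_t\mathcal X_t$, let $\rho_B^x$ and $\rho_E^x$ be the marginals of $\mathcal N(x_1\otimes\cdots\otimes x_T)$. Let $\rho_0$ be the warden's state when all inputs are innocent. It need not have full rank.

### A. Hypothesis Testing and Covertness Constraint

If a code of length $n$ induces the average state $\tau_{E^n}$ at the warden, its detection level is

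$$\delta_n=\tfrac12\|\tau_{E^n}-\rho_0^{\otimes n}\|_1. \tag{1}$$

The smallest possible sum of the warden's false-alarm and missed-detection probabilities is $1-\delta_n$.

### B. Codes and Capacity Regions

**Definition 1 (Code).** A code of length $n$ has message sets $\mathcal M_s$ of rates $R_s=\frac1n\log|\mathcal M_s|$, one encoder per transmitter, and a decoding measurement $\{\Lambda_m\}$ on $B^n$.

- A *product-state encoder* maps $m_{\mathcal I_t}$ to a state $x_{t,1}\otimes\cdots\otimes x_{t,n}$ with $x_{t,i}\in\mathcal X_t$.
- A *stochastic encoder* maps $m_{\mathcal I_t}$ to any convex combination of such states.

The joint input is the tensor product of the encoder outputs. If $\rho_{B^n}^m$ is the received state, the error probability is

$$\epsilon_n=1-\mathbb E\operatorname{Tr}[\rho_{B^n}^M\Lambda_M]. \tag{2}$$

**Definition 2 (Capacity regions).** For $\epsilon,\delta\in[0,1)$, let $\mathcal C(\epsilon,\delta)$ be the set of limits of the rate tuples of sequences of codes, indexed by $n$, with product-state encoders, $\limsup\epsilon_n\le\epsilon$ and $\limsup\delta_n\le\delta$. Define $\mathcal C_{\rm st}(\epsilon,\delta)$ in the same way for stochastic encoders.

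Both sets are closed, by a diagonal argument.

### C. Special Cases

With $\mathcal X_t=\mathcal D(\mathcal H_t)$, product-state encoders are those used in [9, Theorem 2]. For a classical-quantum channel with $\mathcal X_t$ the set of input symbols, they are the deterministic encoders of [9, Theorem 3], and stochastic encoders may use arbitrary private randomness. Taking $\mathcal X_t$ to be all distributions on the input symbols gives channel prefixing [25].

## III. Ensembles and Modes

**Definition 3 (Ensemble).** An *ensemble* consists of independent random variables $Q,U_1,\dots,U_S$ on standard Borel spaces and Borel functions $X_t=f_t(Q,U_{\mathcal I_t})\in\mathcal X_t$. A *stochastic ensemble* has further independent variables $V_1,\dots,V_T$, and $X_t=f_t(Q,U_{\mathcal I_t},V_t)$.

All auxiliary variables may be taken uniform on $[0,1]$. We put $N=S$ for an ensemble. For a stochastic ensemble we put $N=S+T$ and $U_{S+t}=V_t$. Complements are always taken in $[N]$.

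For a classical variable $Z$, let $\rho_{B|Z}=\mathbb E[\rho_B^X\mid Z]$ and $H(B|Z)=\mathbb E H(\rho_{B|Z})$, and similarly for $E$. For $\mathcal S\subseteq[N]$ define

$$I_B(\mathcal S)=I(U_{\mathcal S};B\mid U_{\mathcal S^c},Q),\qquad I_E(\mathcal S)=I(U_{\mathcal S};E\mid Q). \tag{3}$$

Two ensembles can be time-shared by adding a bit to $Q$. This averages the quantities in (3).

**Definition 4.** An ensemble is *reliable at* $R$ if $R(\mathcal S)\le I_B(\mathcal S)$ for all $\mathcal S\subseteq[S]$. It is *covert at* $R$ if $\rho_{E|Q}=\rho_0$ almost surely and $R(\mathcal S)\ge I_E(\mathcal S)$ for all $\mathcal S\subseteq[S]$.

**Definition 5 (Two-mode ensemble).** A *two-mode ensemble* is a family of ensembles $P^j$, $j\in\{0,1\}^S$, of the form $X_t^j=f_t(Q,j_{\mathcal I_t},U_{\mathcal I_t})$.

The bit $j_s$ is the mode of message $s$. Only the transmitters that know this message can react to it.

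**Definition 6 (Strict feasibility).** The channel, with its alphabets and message assignment, is *strictly feasible* if some ensemble $P^*$ with $\rho_{E|Q}=\rho_0$ and some $R^*$ satisfy

$$I_E(\mathcal S)<R^*(\mathcal S)<I_B(\mathcal S)\quad\text{for all nonempty }\mathcal S\subseteq[S]. \tag{4}$$

No message hierarchy is needed, because independent auxiliaries can simulate superposition. Let $U_s=(Z_{s,\mathcal A})_{\mathcal A\ni s}$ consist of independent uniform variables, and put

$$\zeta^{\emptyset}=Q,\qquad \zeta^{\mathcal A}=\sum_{s\in\mathcal A}Z_{s,\mathcal A}\bmod 1\quad(\mathcal A\ne\emptyset). \tag{5}$$

Given $(Q,U_{\mathcal S})$, the variables $\zeta^{\mathcal A}$ with $\mathcal A\subseteq\mathcal S$ are known, and the others are independent and uniform. This construction also yields the following compactness property, proved in Appendix B.

**Lemma 1.** Every sequence of ensembles has a subsequence along which all the quantities in (3), and $\mathbb E\|\rho_{E|Q}-\rho_0\|_1$, converge to those of some ensemble. The same holds for stochastic ensembles, and for two-mode ensembles simultaneously in all modes.

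## IV. Main Results

We begin with a converse at finite blocklength. We then give the capacity region for product-state encoders, and finally treat stochastic encoders.

### A. Finite-Blocklength Results

**Theorem 1.** Consider a code of length $n$ and rates $R$ with $1-\epsilon_n-\delta_n\ge5\eta>0$. Let $N=S$ for product-state encoders and $N=S+T$ for stochastic encoders. For an integer $K\ge2$, put $\ell=\log(1+\sqrt K)$ and

$$\xi=\frac{N+2d}{\sqrt K}+\frac{K^N}{n}\log\frac1\eta+2\ell\sqrt{\frac1n\log\frac4\eta}+\frac2n\Big(1+\log\frac{n\ell+2}{\eta}\Big). \tag{6}$$

Then there is an ensemble, respectively a stochastic ensemble, such that for all $\mathcal S\subseteq[S]$,

$$I_E(\mathcal S)-\xi\le R(\mathcal S)\le I_B(\mathcal S)+\xi,\qquad \mathbb E\|\rho_{E|Q}-\rho_0\|_1\le\sqrt{2\xi}+2\xi. \tag{7}$$

Theorem 1 is proved in Appendix A. It leads to the regions

$$\mathcal R=\bigcup\big\{R:\ I(U_{\mathcal S};E|Q)\le R(\mathcal S)\le I(U_{\mathcal S};B|U_{[S]\setminus\mathcal S},Q)\ \ \forall\mathcal S\subseteq[S]\big\}, \tag{8}$$

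$$\mathcal R_{\rm st}=\bigcup\big\{R:\ I(U_{\mathcal S};E|Q)\le R(\mathcal S)\le I(U_{\mathcal S};B|U_{[S]\setminus\mathcal S},V_{[T]},Q)\ \ \forall\mathcal S\subseteq[S]\big\}. \tag{9}$$

The unions run over ensembles and stochastic ensembles, respectively, with $\rho_{E|Q}=\rho_0$ almost surely.

**Corollary 1 (Exponential strong converse).** If $R\notin\mathcal R$, there is $c>0$ such that every sequence of codes with product-state encoders and rates tending to $R$ satisfies $\epsilon_n+\delta_n\ge1-e^{-cn}$ for all large $n$. The same holds for stochastic encoders if $R\notin\mathcal R_{\rm st}$.

*Proof.* Otherwise a diagonal choice gives codes with lengths tending to infinity, rates tending to $R$, and $\eta=(1-\epsilon_n-\delta_n)/5\ge e^{-o(n)}$. For fixed $K$, (6) tends to $(N+2d)/\sqrt K$. Letting $K$ grow slowly makes $\xi\to0$. By (7) and Lemma 1, $R$ then belongs to the region, a contradiction. ∎

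### B. Capacity at All Error and Detection Levels

**Theorem 2.** For $\epsilon,\delta\in[0,1)$, let $\mathcal R(\epsilon,\delta)$ be the set of $R\in[0,\infty)^S$ for which some two-mode ensemble $(P^j)$ and some product distribution $\pi$ on $\{0,1\}^S$ satisfy

$$\pi\{j:P^j\text{ is reliable at }R\}\ge1-\epsilon,\qquad \pi\{j:P^j\text{ is covert at }R\}\ge1-\delta. \tag{10}$$

Then $\mathcal C(\epsilon,\delta)\subseteq\mathcal R(\epsilon,\delta)$. If the channel is strictly feasible, then

$$\mathcal C(\epsilon,\delta)=\mathcal R(\epsilon,\delta).$$

The direct part is proved in Appendix C and the converse in Appendix D.

**Remark 1 (Dependence on $\epsilon$ and $\delta$).** If $\epsilon+\delta<1$, the two sets in (10) intersect, so $\mathcal R(\epsilon,\delta)=\mathcal R$. In general, call a pair $(\mathcal J_B,\mathcal J_E)$ of subsets of $\{0,1\}^S$ a *pattern*. Call it *admissible* for $(\epsilon,\delta)$ if some product distribution $\pi$ has $\pi(\mathcal J_B)\ge1-\epsilon$ and $\pi(\mathcal J_E)\ge1-\delta$. The region depends only on which patterns are admissible, so it takes finitely many values.

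**Remark 2 (Comparison with [9]).** A superposition distribution of [9] becomes an ensemble if its variable $\tilde X_t=(U_t,X_t)$ is drawn using $\zeta^{\mathcal I_t}$ from (5). Then $I_B$ gives the reliability bounds of [9], and $I_E(\mathcal S)=I(\tilde X(\mathcal S);E)$ in the notation of that paper. There are two differences between (8) and the regions printed in [9, Theorems 2 and 3].

First, those regions omit the auxiliary part of $\tilde X$ from the warden's constraints, although the one-shot bound [9, Theorem 1] keeps it. Section V-D shows that the omission admits unachievable rates.

Second, they have no time-sharing variable. For example, take two private messages, binary inputs with innocent symbol $0$, $B=(X_1,X_2)$ and $E=X_1X_2$. Those regions contain no point with both rates positive, whereas (8) is the triangle $R_1+R_2\le\log2$.

**Remark 3 (Strict feasibility cannot simply be dropped).** Let one transmitter have inputs $\{*,0,1\}$ and let $B=E=Y$. Bits pass through a binary symmetric channel with crossover probability in $(0,\frac12)$, and the innocent symbol $*$ gives a uniform output. Then $\mathcal R$ contains positive rates, but $\mathcal C(0,0)=\{0\}$.

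To see this, put $\imath=\log\big(2^nP(Y^n|x^n(M))\big)$. Summing over decoding regions gives $\Pr[\imath\le\log|\mathcal M|-2]\le\epsilon_n+e^{-2}$. Since $P(y^n|x^n(m))\le|\mathcal M|\tau(y^n)$, we also have $\Pr[\imath>\log(2|\mathcal M|)]\le2\delta_n$. Thus $\imath$ lies in a bounded window around $\log|\mathcal M|$ with probability bounded away from zero. For a codeword containing $k$ bits, however, $\imath\le k\log2$, and $\imath$ is an affine function, with fixed nonzero slope, of a binomial variable with $k$ trials. At a positive rate the window therefore has probability $O(n^{-1/2})$.

### C. Capacity with Stochastic Encoders

Call the receiver *less noisy* if $I(Z;B)\ge I(Z;E)$ for every pair of classical variables $(Z,X)$ with $\operatorname{supp}\rho_E^X\subseteq\operatorname{supp}\rho_0$ almost surely. This is the usual order [25], restricted to the inputs that a covert ensemble can use. It holds if $E$ is a degraded version of $B$, and also whenever $\rho_0$ is pure.

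**Theorem 3.** Let $\epsilon+\delta<1$. Then $\mathcal C_{\rm st}(\epsilon,\delta)\subseteq\mathcal R_{\rm st}$. If the channel is strictly feasible and the receiver is less noisy, then

$$\mathcal C_{\rm st}(\epsilon,\delta)=\mathcal R_{\rm st}.$$

Theorem 3 is proved in Appendix E. The upper bounds in (9) are conditioned on $V_{[T]}$. Under the hypotheses of the theorem, the receiver thus does as well as if it had been told the transmitters' private randomness.

## V. Examples

### A. A Finite-Dimensional MAC with a Helper

Consider the three-qubit channel of [9, Section VI-A]. The warden receives the outcome of measuring $Z\otimes Z\otimes Z$, and the receiver gets the measured qubits. The innocent states are $|0\rangle$, and $\mathcal I_1=\{1\}$, $\mathcal I_2=\{2\}$, $\mathcal I_3=\{1,2\}$. Let each $\mathcal X_t$ contain all qubit states. The square $[0,1]^2$ is shown to be achievable in [9]. We obtain

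$$\mathcal C(\epsilon,\delta)=\begin{cases}[0,1]^2,&\epsilon+\delta<1,\\ \{R\in[0,2]^2:R_1+R_2\le3\},&\epsilon+\delta\ge1,\end{cases}$$

and $\mathcal C_{\rm st}(\epsilon,\delta)=[0,1]^2$ in the first case.

Indeed, $\rho_{E|Q}=\rho_0$ forces $\prod_t\operatorname{Tr}[X_tZ]=1$. The inputs are then basis states of even parity, and $I_B(\{s\})\le1$. Uniform bits with $X_3=X_1\oplus X_2$ attain the square and show strict feasibility.

If $\epsilon+\delta\ge1$, let $j_1=1$ with probability $1-\epsilon$. In that mode the helper instead sends the XOR of two fresh bits, one from each $U_s$. This gives the bounds $2,2,3$, which are the largest that the input dimensions allow.

### B. A MAC with Three Phases

Two transmitters with private messages each send two bits $X_t=(a_t,c_t)$, with innocent input $(0,0)$. Let $B=(X_1,X_2)$ and $E=a_1\vee a_2$. Taking $a_t=0$ and $c_t$ uniform shows strict feasibility. We have

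$$\mathcal C(\epsilon,\delta)=\begin{cases}[0,1]^2,&\epsilon+\delta<1,\\ [0,2]^2,&\sqrt{1-\epsilon}+\sqrt{1-\delta}\le1,\\ ([0,2]\times[0,1])\cup([0,1]\times[0,2]),&\text{otherwise.}\end{cases}$$

Call a transmitter quiet in a mode if $a_t=0$ almost surely, and let $p_t$ be the probability that it is not quiet. Covert modes need both transmitters quiet, and a quiet transmitter has $I_B(\{t\})\le1$. Hence $R_1,R_2>1$ requires

$$p_1p_2\ge1-\epsilon,\qquad(1-p_1)(1-p_2)\ge1-\delta.$$

By Cauchy–Schwarz, this implies $\sqrt{1-\epsilon}+\sqrt{1-\delta}\le1$. In that case $p_1=p_2=\sqrt{1-\epsilon}$ attains the large square. For $\epsilon+\delta\ge1$, the choices $(p_1,p_2)=(1-\epsilon,0)$ and $(0,1-\epsilon)$ attain the two rectangles.

### C. Randomization Beats Channel Prefixing

Two transmitters with private messages have symbols $\{*,0,1\}$, with $*$ innocent. If both send bits, $E$ is the second bit, erased with probability $\frac12$. If both send $*$, then $E$ is a fresh uniform bit, erased with probability $\frac12$. Otherwise $E$ is an alarm symbol. The receiver sees $E$, and also the XOR of the inputs when both are bits. Thus the warden is degraded. Let $\mathcal X_t$ contain all distributions on the symbols.

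Uniform bits give $I_B=(1,1,\frac32)$ and $I_E=(0,\frac12,\frac12)$ on the sets $\{1\},\{2\},\{1,2\}$. So (4) holds with $R^*=(\frac14,\frac34)$.

Let $\epsilon+\delta<1$ and $R_2=0$. Given $Q$, the absence of alarms forces both transmitters to send $*$ surely, or both to send bits surely. In (8), $R_2=0$ forces $I_E(\{2\})=0$, so the second bit is uniform given $(Q,U_2)$. The XOR is then useless when $E$ is erased, and $R_1\le\frac12$.

In (9), take $X_1=U_1$ and $X_2=V_2$ to be uniform bits. Theorem 3 gives $(1,0)\in\mathcal C_{\rm st}(\epsilon,\delta)$.

### D. The Auxiliaries Are Needed in the Warden's Constraints

Let $\mathcal I_1=\{1,3\}$, $\mathcal I_2=\{2,3\}$ and $\mathcal I_3=\{3\}$, where Transmitter 3 has a single input. Each other transmitter sends the innocent symbol $*$, or a flag bit together with two data bits. Write $F_t\in\{*,0,1\}$ for its flag. Let $B=(X_1,X_2)$. The warden sees a uniform bit if $F_1=F_2=*$, the common flag if $F_1=F_2\ne*$, and an alarm otherwise.

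Take the common flag to be a uniform auxiliary bit of Transmitter 3, with uniform data. In [9, Theorems 2 and 3], the reliability bounds on $R_1$, $R_2$, $R_1+R_2$ and $R_1+R_2+R_3$ are then $2,2,4,5$. The warden's lower bound on $R_3$ is $I(X_3;E)=0$, and the other lower bounds equal $1$. Those regions therefore contain $(\frac32,\frac32,\frac12)$.

In any stochastic ensemble, $F_1$ and $F_2$ are independent given $(Q,U_3)$. The condition $\rho_{E|Q}=\rho_0$ makes them equal, so they are determined by $(Q,U_3)$. With $p=\Pr[F_1\ne*]$, we get $I_E(\{3\})=p$ and $I_B(\{1\})\le2p$. Hence $R_1\le2R_3$ throughout $\mathcal R_{\rm st}$. By Corollary 1, no codes of Definition 1 achieve $(\frac32,\frac32,\frac12)$ with $\epsilon+\delta<1$.

## VI. Conclusions

For strictly feasible finite-dimensional quantum MACs with general message sets, we have found the keyless covert capacity region of product-state encoders at all error and detection levels below one. One binary mode per message accounts for the whole dependence on these levels. For less noisy receivers and $\epsilon+\delta<1$, we have also found the region of stochastic encoders. We do not claim cardinality bounds for the auxiliaries. Stochastic encoding without the less noisy condition, and codewords entangled across channel uses, remain open.

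## Appendix A: Proof of Theorem 1

Put $W_s=M_s$ for $s\in[S]$. For stochastic encoders, let $W_{S+t}$ be an independent finite seed that selects, for every value of $m_{\mathcal I_t}$, one term of the convex combination, and add $S+t$ to $\mathcal I_t$. Then $W=W_{[N]}$ has a product law $p$, which we may assume positive. Transmitter $t$ sends a word $x_t^n(W_{\mathcal I_t})$. Given $W=w$, the outputs are product states $\rho_B^w=\bigotimes_i\rho_{B,i}^w$ and $\rho_E^w=\bigotimes_i\rho_{E,i}^w$.

Lemmas 2 and 3 below hold for every code and every $\eta\in(0,1)$. Put

$$\beta=K^{-1/2},\qquad\theta=\ell\sqrt{n\log(4/\eta)},\qquad\kappa=2\theta+nd\beta+2+2\log\frac{n\ell+2}{\eta}.$$

For a product state $\sigma=\bigotimes_i\sigma_i$, let $L_\sigma=\sum_i\log(\sigma_i+\beta\mathbb I)$, with term $i$ acting on factor $i$. Write $L_0$ for the case $\sigma=\rho_0^{\otimes n}$. We have $\sigma\le e^{L_\sigma}$ and $\operatorname{Tr}e^{L_\sigma}\le e^{nd\beta}$.

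Measuring $L_\sigma$ on a product state gives a sum of $n$ independent terms, each in an interval of length $\ell$. By Hoeffding's inequality, a one-sided deviation from the mean by more than $\theta$ has probability at most $(\eta/4)^2$. If two projectors $\Pi,\Pi'$ each fail on $\rho$ with at most this probability, the triangle inequality gives

$$\|\sqrt\rho-\Pi\Pi'\sqrt\rho\|_2\le\eta/2. \tag{11}$$

### A. Reliable and Hidden Sets

Define

$$h_B(w,\sigma)=\operatorname{Tr}[\rho_B^w(L_{\rho_B^w}-L_\sigma)],\qquad h_E(w,\sigma)=\operatorname{Tr}[\rho_E^w(L_\sigma-L_0)].$$

**Lemma 2.** There are sets $G_B,G_E$ with $p(G_B)\ge1-\epsilon_n-\eta$ and $p(G_E)\ge1-\delta_n-3\eta$ such that, for every $\mathcal S\subseteq[S]$ and every product state $\sigma$,

$$\sum_{w_{\mathcal S}}p(w_{\mathcal S})1_{G_B}(w)e^{-h_B(w,\sigma)}\le e^{\kappa-nR(\mathcal S)}\quad\text{for all }w_{\mathcal S^c}, \tag{12}$$

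$$\sum_{w_{\mathcal S^c}}p(w_{\mathcal S^c})1_{G_E}(w)e^{h_E(w,\sigma)}\le e^{\kappa+nR(\mathcal S)}\quad\text{for all }w_{\mathcal S}. \tag{13}$$

*Proof. Reliability.* Let $G_B=\{w:\operatorname{Tr}[\rho_B^w\Lambda_m]\ge\eta\}$, where $m=w_{[S]}$. Then $1-\epsilon_n\le p(G_B)+\eta$.

For $w\in G_B$, put $\rho=\rho_B^w$, $a=\operatorname{Tr}\rho L_\rho$ and $c=\operatorname{Tr}\rho L_\sigma$. Let $\Pi=\{L_\sigma\ge c-\theta\}$ and $\Pi'=\{L_\rho\le a+\theta\}$. Then

$$\operatorname{Tr}[e^{L_\sigma}\Lambda_m]\overset{(a)}{\ge}e^{c-a-2\theta}\big\|\sqrt{\Lambda_m}\,\Pi\Pi'\sqrt\rho\big\|_2^2\overset{(b)}{\ge}\frac\eta4e^{-h_B(w,\sigma)-2\theta},$$

where

- $(a)$ follows from $e^{L_\sigma}\ge e^{c-\theta}\Pi$ and $\Pi'\rho\Pi'\le e^{a+\theta}\mathbb I$;
- $(b)$ follows from (11) and $\sqrt\eta-\eta/2\ge\sqrt\eta/2$.

Sum over $w_{\mathcal S}$, and use $\sum_m\Lambda_m\le\mathbb I$ and $p(w_{\mathcal S})=e^{-nR(\mathcal S)}$. This proves (12).

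*Covertness.* Call a nonempty set $F$ *exposed* if some test $\Theta_F$ satisfies

$$\operatorname{Tr}\rho_E^w\Theta_F\ge1-\eta\ \ \text{for all }w\in F,\qquad\operatorname{Tr}\rho_0^{\otimes n}\Theta_F\le\eta^2p(F).$$

Take a maximal family of disjoint exposed sets, and let $G_E$ be the complement of its union. Then $G_E$ has no exposed subset.

We merge the tests of this family, in the spirit of the quantum OR bound [26]. Put $\Sigma=\sum_F\Theta_F$ and $\Theta=\Sigma(\Sigma+\eta\mathbb I)^{-1}$. The function $x/(x+\eta)$ is operator monotone, so $\Theta\ge\Theta_F/(1+\eta)$ for each $F$. Also $\Theta\le\Sigma/\eta$. Therefore

$$\delta_n\ge\operatorname{Tr}[(\tau_{E^n}-\rho_0^{\otimes n})\Theta]\ge(1-p(G_E))\frac{1-\eta}{1+\eta}-\eta\ge1-p(G_E)-3\eta.$$

Now fix $\sigma$. Partition $G_E$ according to the integers $a=\lfloor\operatorname{Tr}\rho_E^wL_\sigma\rfloor$ and $c=\lceil\operatorname{Tr}\rho_E^wL_0\rceil$. There are at most $(n\ell+2)^2$ cells. For a cell $F$, put $\Pi=\{L_\sigma\ge a-\theta\}$ and $\Pi'=\{L_0\le c+\theta\}$. By (11), the test $\Pi'\Pi\Pi'$ accepts every $\rho_E^w$ with $w\in F$ with probability at least $1-\eta$. Moreover,

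$$\operatorname{Tr}[\rho_0^{\otimes n}\Pi'\Pi\Pi']\le e^{c+\theta}\operatorname{Tr}\Pi\le e^{c-a+2\theta+nd\beta}.$$

Since $F$ is not exposed, $p(F)\le\eta^{-2}e^{c-a+2\theta+nd\beta}$. On $F$ we have $h_E\le a-c+2$. Summing over cells gives $\sum_{w\in G_E}p(w)e^{h_E(w,\sigma)}\le e^\kappa$. Keeping the terms with a given $w_{\mathcal S}$ proves (13). ∎

### B. Single-Letterization by Boxes

Let $\mathbf W=(W_s^k)_{s\in[N],k\in[K]}$, and let $\mu_0$ be the law under which its entries are independent copies of the $W_s$. For $\mathbf k\in[K]^N$, write $W(\mathbf k)=(W_s^{k_s})_s$. Every set $G$ satisfies

$$\mu_0\{W(\mathbf k)\in G\text{ for all }\mathbf k\}\ge p(G)^{K^N}. \tag{14}$$

Indeed, replacing the first coordinate by $K$ independent copies changes the probability to $\mathbb E[p(G\mid W_2,\dots,W_N)^K]\ge p(G)^K$. Repeat this for each coordinate.

Any law $\mu$ of $\mathbf W$ defines an ensemble $P_\mu$, stochastic if $N=S+T$. Let $Q=(\mathbf W,i^*)$, with $\mathbf W\sim\mu$ and $i^*$ independent and uniform on $[n]$. Let the $U_s$ be uniform on $[K]$, and put $X_t=x_{t,i^*}(W(U)_{\mathcal I_t})$.

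**Lemma 3.** Suppose that $\mu\le e^\lambda\mu_0$, and that $\mu$ is invariant under permuting the $K$ copies of any one coordinate. Put $\xi=(\kappa+\lambda)/n+(N+d)/\sqrt K$. Then $P_\mu$ has the following properties for all $\mathcal S\subseteq[S]$.

1. If $W(\mathbf 1)\in G_B$ almost surely, then $R(\mathcal S)\le I_B(\mathcal S)+\xi$.
2. If $W(\mathbf 1)\in G_E$ almost surely, then $I_E(\mathcal S)\le R(\mathcal S)+\xi$ and $\mathbb E\|\rho_{E|Q}-\rho_0\|_1\le\sqrt{2\xi}+2\xi$.

*Proof.* Fix $C\in\{B,E\}$ and $\mathcal A\subseteq[N]$. Let $\bar\sigma_i$ be the average of $\rho_{C,i}^{W(\mathbf k)}$ over all $\mathbf k$ equal to $1$ outside $\mathcal A$. Let $\sigma_i$ be the same average, restricted to $k_s\ge2$ for $s\in\mathcal A$. The product state $\sigma=\bigotimes_i\sigma_i$ does not depend on $W_{\mathcal A}^1$.

We have $\|\bar\sigma_i-\sigma_i\|_\infty\le N/K$. Hence each of $\bar\sigma_i+\beta\mathbb I$ and $\sigma_i+\beta\mathbb I$ is at most $1+N/\sqrt K$ times the other. Operator monotonicity of the logarithm gives

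$$\|L_{\bar\sigma}-L_\sigma\|_\infty\le nN/\sqrt K. \tag{15}$$

Let $\varphi(\rho)=\operatorname{Tr}\rho\log(\rho+\beta\mathbb I)$, so that $-H(\rho)\le\varphi(\rho)\le-H(\rho)+d\beta$. By the symmetry of $\mu$, the corner $\mathbf 1$ can be replaced by the uniform index $U$ inside an expectation. This turns $\bar\sigma_{i^*}$ into $\rho_{C|Q,U_{\mathcal A^c}}$, and hence

$$\tfrac1n\mathbb E_\mu\operatorname{Tr}[\rho_C^{W(\mathbf 1)}L_{\bar\sigma}]=\mathbb E\varphi(\rho_{C|Q,U_{\mathcal A^c}}). \tag{16}$$

For part 1, take $C=B$ and $\mathcal A=\mathcal S$. Under $\mu_0$, condition on all entries except $W_{\mathcal S}^1$ and apply (12). Jensen's inequality and $\mu\le e^\lambda\mu_0$ give

$$-\mathbb E_\mu h_B(W(\mathbf 1),\sigma)\le\lambda+\log\mathbb E_{\mu_0}\big[1_{G_B}(W(\mathbf 1))e^{-h_B(W(\mathbf 1),\sigma)}\big]\le\lambda+\kappa-nR(\mathcal S).$$

By (15) and (16), the latter also used with $\mathcal A=\emptyset$,

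$$\tfrac1n\mathbb E_\mu h_B(W(\mathbf 1),\sigma)\le\mathbb E\varphi(\rho_{B|Q,U})-\mathbb E\varphi(\rho_{B|Q,U_{\mathcal S^c}})+\frac N{\sqrt K}\le I_B(\mathcal S)+\frac{N+d}{\sqrt K}.$$

This proves part 1.

For part 2, take $C=E$ and $\mathcal A=\mathcal S^c$. The same argument with (13) gives

$$\mathbb E\varphi(\rho_{E|Q,U_{\mathcal S}})-\mathbb E\operatorname{Tr}[\rho_{E|Q}\log(\rho_0+\beta\mathbb I)]\le R(\mathcal S)+\frac{\kappa+\lambda}n+\frac N{\sqrt K}.$$

Let $\rho_\beta$ be the normalization of $\rho_0+\beta\mathbb I$. The left side is at least $I_E(\mathcal S)+\mathbb E D(\rho_{E|Q}\|\rho_\beta)-d\beta$. Therefore

$$I_E(\mathcal S)+\mathbb E D(\rho_{E|Q}\|\rho_\beta)\le R(\mathcal S)+\xi.$$

This proves the first claim. The second follows from the case $\mathcal S=\emptyset$, Pinsker's inequality, and $\|\rho_\beta-\rho_0\|_1\le2d\beta\le2\xi$. ∎

### C. Completion of the Proof

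Under the hypothesis of Theorem 1, the set $G=G_B\cap G_E$ has $p(G)\ge\eta$. Let $\mu$ be $\mu_0$ conditioned on the event in (14). Both parts of Lemma 3 apply with $\lambda=K^N\log(1/\eta)$, which gives (6) and (7). ∎

## Appendix B: Proof of Lemma 1

We allow the inputs $Y_t=f_t(Q,U_{\mathcal I_t})$ to lie in any compact metric spaces, with $\mathcal I_t\subseteq[N]$. This includes stochastic ensembles. It also includes two-mode ensembles, with $Y_t$ the list of inputs indexed by $j_{\mathcal I_t}$.

Entropy and trace distance are bounded and continuous. So it suffices to find a subsequence and a limit ensemble such that

$$\omega_{\mathcal S}=\mathbb E[\omega^Y\mid Q,U_{\mathcal S}]$$

converges in distribution, for every $\mathcal S\subseteq[N]$ and every continuous state-valued map $y\mapsto\omega^y$.

For each ensemble, draw $Q$ once and infinitely many copies of each $U_s$. This gives an array $Y(\mathbf k)$, $\mathbf k\in\mathbb N^N$. By compactness, the laws of these arrays converge weakly along a subsequence. The limit is separately exchangeable, that is, invariant under finite permutations of any one index.

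The Aldous–Hoover theorem [27, Corollary 7.23] states that a separately exchangeable array in a standard Borel space has the law of

$$F\big((\zeta^{\mathcal A}_{\mathbf k_{\mathcal A}})_{\mathcal A\subseteq[N]}\big),$$

for a Borel function $F$ and independent uniform variables $\zeta^{\mathcal A}_{\mathbf k_{\mathcal A}}$.

The relation $Y_t(\mathbf k)=Y_t(\mathbf k')$ for $\mathbf k_{\mathcal I_t}=\mathbf k'_{\mathcal I_t}$ is closed, so it holds in the limit. Choose $\mathbf k'$ different from $\mathbf k$ in every coordinate outside $\mathcal I_t$. We see that the component $F_t$ is almost surely unchanged when all $\zeta^{\mathcal A}$ with $\mathcal A\not\subseteq\mathcal I_t$ are resampled. By Fubini's theorem, it is almost surely a function of the remaining variables. Construction (5) now turns $F$ into an ensemble with

$$\omega_{\mathcal S}=\mathbb E[\omega^{F(\zeta)}\mid\zeta^{\mathcal A},\ \mathcal A\subseteq\mathcal S].$$

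Finally, let $\omega_{\mathcal S}^{(K)}$ be the average of $\omega^{Y(\mathbf k)}$ over $\mathbf k\in[K]^N$ with $\mathbf k_{\mathcal S}=\mathbf 1$. In each original array and in the limit array, two terms whose indices differ in every coordinate outside $\mathcal S$ are conditionally independent with mean $\omega_{\mathcal S}$. The other pairs form a fraction at most $N/K$. Hence

$$\mathbb E\|\omega_{\mathcal S}^{(K)}-\omega_{\mathcal S}\|_2^2\le2N/K$$

uniformly. For fixed $K$, the state $\omega_{\mathcal S}^{(K)}$ is a continuous function of the array and so converges in distribution. The same then holds for $\omega_{\mathcal S}$. ∎

## Appendix C: Achievability Proof of Theorem 2

### A. Random Coding

**Lemma 4.** Let $U_1,\dots,U_N$ be independent standard Borel variables, and let $u\mapsto\omega^u$ be a Borel map to states of a finite-dimensional system $C$. For each $s$, draw an independent i.i.d. codebook $\{U_s^n(m_s)\}$ whose rate tends to $R_s$. Put $\omega(m)=\bigotimes_i\omega^{U_i(m)}$, where $U_i(m)$ lists the $i$th letters of the words selected by $m$.

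1. If $R(\mathcal S)<I(U_{\mathcal S};C|U_{\mathcal S^c})$ for all nonempty $\mathcal S$, the expected minimum average error in identifying $m$ from $\omega(m)$ tends to zero.
2. If $R(\mathcal S)>I(U_{\mathcal S};C)$ for all nonempty $\mathcal S$, then $\mathbb E\|\operatorname{avg}_m\omega(m)-\bar\omega^{\otimes n}\|_1\to0$, where $\bar\omega=\mathbb E\omega^U$.

*Proof.* For finite alphabets, part 1 is the simultaneous decoding theorem of Sen [13]; see [14, Theorem 6.1] for any number of senders. In general, quantize each $U_s$ by a finite partition. By martingale convergence, the strict inequalities survive a sufficiently fine quantization. Given the quantized codebooks, the mean of $\omega(m)$ is the output of the finite MAC obtained by averaging $\omega^u$ over cells. The decoder for that MAC therefore has the same expected error on the original one.

For part 2 we use the decomposition of [15], [16]. Let $\mathbb E_s$ average over $U_s^n$. Put $\nabla_{\mathcal S}=\prod_{s\in\mathcal S}(1-\mathbb E_s)$ and $\omega_{\mathcal S}=\bigotimes_i\mathbb E[\omega^{U_i}|U_{\mathcal S,i}]$. Expanding $\prod_s(\mathbb E_s+(1-\mathbb E_s))$ gives

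$$\operatorname{avg}_m\omega(m)-\bar\omega^{\otimes n}=\sum_{\mathcal S\ne\emptyset}\operatorname{avg}_{m_{\mathcal S}}(\nabla_{\mathcal S}\omega_{\mathcal S})(U_{\mathcal S}^n(m_{\mathcal S})).$$

Fix $\mathcal S$ and $\gamma>0$. Let

$$\Pi=\{\bar\omega^{\otimes n}\ge e^{-n(H(C)+\gamma)}\},\qquad\Pi'=\{\omega_{\mathcal S}\le e^{-n(H(C|U_{\mathcal S})-\gamma)}\},$$

and put $\tilde\omega=\Pi\Pi'\omega_{\mathcal S}\Pi'\Pi$. The law of large numbers and the gentle measurement lemma give $\mathbb E\|\omega_{\mathcal S}-\tilde\omega\|_1\to0$. Since $\nabla_{\mathcal S}$ has norm at most $2^N$ in $L^1$, we may replace $\omega_{\mathcal S}$ by $\tilde\omega$.

The terms with distinct $m_{\mathcal S}$ are orthogonal in $L^2$, because they differ in a coordinate in which they have mean zero. Each is supported on the range of $\Pi$. Since $\nabla_{\mathcal S}$ is an orthogonal projection in $L^2$, each also has mean squared Hilbert–Schmidt norm at most $e^{-n(H(C|U_{\mathcal S})-\gamma)}$. By Cauchy–Schwarz, their average has expected trace norm at most

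$$\exp\big(\tfrac n2[I(U_{\mathcal S};C)-R(\mathcal S)+2\gamma+o(1)]\big).$$

This tends to zero for small $\gamma$. ∎

Lemma 4 also applies in the presence of $Q$, for finitely many maps $\omega$ at once. Draw independent samples $q_1,\dots,q_r$ of $Q$. For large $r$, some realization preserves all the strict inequalities as empirical averages, and has $\rho_{E|Q=q_i}=\rho_0$ wherever this holds almost surely. Fix it and treat $r$ channel uses as one letter. Fill the fewer than $r$ leftover positions with innocent inputs.

### B. Code Construction and Analysis

Let $R$, $(P^j)$ and $\pi$ satisfy (10), and call the two sets in (10) $\mathcal J_B$ and $\mathcal J_E$. Fix $\alpha\in(0,1)$, time-share every $P^j$ with $P^*$ in proportions $1-\alpha$ and $\alpha$, and put $R'=(1-\alpha)R+\alpha R^*$. At $R'$, the reliability inequalities for nonempty sets are strict when $j\in\mathcal J_B$, and the covertness inequalities are strict when $j\in\mathcal J_E$.

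The code has a header of length $n_0=\lceil\sqrt n\rceil$ and a body of length $n-n_0$. Each message is a pair $M_s=(M_s',M_s'')$.

*Header.* The set of values of $M_s'$ has two parts, of sizes $\lfloor\pi_s(0)e^{n_0R_s^*}\rfloor$ and $\lfloor\pi_s(1)e^{n_0R_s^*}\rfloor$. Let $J_s$ indicate the part. Since $R_s^*>0$, the law of $J$ tends to $\pi$. Draw codebooks from $P^*$. Apply part 1 of Lemma 4 to the full codebooks, and part 2 to the sub-codebooks selected by each $j$ with $\pi(j)>0$. Some realization then has vanishing error, and vanishing distance from $\rho_0^{\otimes n_0}$ conditionally on each such $j$.

*Body.* Draw one codebook of rate $R_s'$ for each $M_s''$. Transmitter $t$ knows $J_{\mathcal I_t}$ and applies the corresponding map $f_t$. There are finitely many modes. By Lemma 4, one realization has vanishing error for every $j\in\mathcal J_B$ and vanishing detection level for every $j\in\mathcal J_E$.

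The receiver decodes the header, learns $J$, and applies the body decoder for that mode. Given $J=j$, the warden's header and body states are in tensor product. Thus

$$\epsilon_n\le\Pr[J\notin\mathcal J_B]+o(1)\le\epsilon+o(1),\qquad\delta_n\le\Pr[J\notin\mathcal J_E]+o(1)\le\delta+o(1).$$

So $R'\in\mathcal C(\epsilon,\delta)$. Letting $\alpha\to0$ completes the proof. ∎

## Appendix D: Converse Proof of Theorem 2

Take a sequence of codes achieving $R\in\mathcal C(\epsilon,\delta)$, and apply Lemma 2 with $N=S$ and $\eta=1/n$. The sets $G_B,G_E$ constructed there do not depend on $K$.

There are finitely many patterns, and the product distributions on $\{0,1\}^S$ form a compact set. Hence there is $\gamma\in(0,1)$ such that every pattern admissible for $(\epsilon+\gamma,\delta+\gamma)$ is admissible for $(\epsilon,\delta)$. For large $n$,

$$p(G_B)\ge1-\epsilon-\gamma/2,\qquad p(G_E)\ge1-\delta-\gamma/2.$$

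### A. Two Modes Suffice

For each $s$, let $\tilde W_s=(W_{s,0},W_{s,1})$ be two independent copies of $M_s$. The pattern of $\tilde W$ is

$$\mathcal J_B=\{j:(W_{s,j_s})_s\in G_B\},\qquad\mathcal J_E=\{j:(W_{s,j_s})_s\in G_E\}.$$

We claim that it is admissible with probability bounded away from zero, uniformly in large $n$.

Draw $K_0=\lceil16S/\gamma^2\rceil$ copies of each message. The fraction of the resulting $K_0^S$ tuples that lie in a set $G$ has mean $p(G)$ and variance at most $S/K_0$. By Chebyshev's inequality, with probability at least $\frac12$ the uniform distribution on $[K_0]^S$ gives mass at least $1-\epsilon-\gamma$ to $G_B$ and at least $1-\delta-\gamma$ to $G_E$.

On this event, modify the marginals on $[K_0]$ one at a time. With the other marginals fixed, maximize the mass of $G_B$ subject to the lower bound on the mass of $G_E$. This is a linear program over a simplex with one additional inequality, so it has an optimizer supported on at most two points. After $S$ steps we have two distinct indices for each $s$, possibly with zero weight on one of them, whose pattern is admissible.

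There are at most $K_0^{2S}$ choices of indices, and each fixed choice has the law of $\tilde W$. A union bound shows that the pattern of $\tilde W$ is admissible with probability at least $\frac12K_0^{-2S}$.

### B. Construction of the Two-Mode Ensemble

Pass to a subsequence along which one fixed admissible pattern $(\mathcal J_B,\mathcal J_E)$ has probability at least $c_0>0$. Draw $K$ copies $\tilde W_s^k$ of each pair. Condition on the event that all $K^S$ tuples of pairs have this pattern. By (14), applied to the pairs, the event has probability at least $c_0^{K^S}$.

Let $Q$ consist of the conditioned array and a uniform time $i^*$. Let the $U_s$ be uniform on $[K]$, and put

$$X_t^j=x_{t,i^*}\big((W_{s,j_s}^{U_s})_{s\in\mathcal I_t}\big).$$

This is a two-mode ensemble. For each $j$, the array $(W_{s,j_s}^k)_{s,k}$ has a permutation-invariant law $\mu^j\le c_0^{-K^S}\mu_0$. The inputs in mode $j$ ignore the rest of the array, so this mode has the same information quantities as $P_{\mu^j}$.

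Part 1 of Lemma 3 applies for $j\in\mathcal J_B$, and part 2 applies for $j\in\mathcal J_E$. In both, $\xi\to(S+2d)/\sqrt K$ as $n\to\infty$. Let $K$ grow slowly and apply Lemma 1. The limit is reliable at $R$ on $\mathcal J_B$ and covert at $R$ on $\mathcal J_E$. Since the pattern is admissible, $R\in\mathcal R(\epsilon,\delta)$. ∎

## Appendix E: Proof of Theorem 3

The converse follows from Corollary 1. For the direct part, fix $R\in\mathcal R_{\rm st}$ and a stochastic ensemble attaining it. We realize each $V_t$ either as memoryless noise or through a dummy message that the receiver decodes.

After time sharing with $P^*$, which changes $R$ arbitrarily little, we may assume

$$I_E(\mathcal A)<R(\mathcal A)<I_B(\mathcal A) \tag{17}$$

for all nonempty $\mathcal A\subseteq[S]$.

Since $\rho_{E|Q}=\rho_0$, the support condition in the definition of less noisy holds almost surely. Hence, for $\mathcal F\subseteq\mathcal F'\subseteq\mathcal A^c$,

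$$I(U_{\mathcal A};E|U_{\mathcal F},Q)\le I(U_{\mathcal A};B|U_{\mathcal F},Q)\le I(U_{\mathcal A};B|U_{\mathcal F'},Q). \tag{18}$$

The second inequality follows from independence and joint convexity of the relative entropy. In particular $I_E\le I_B$, both before and after time sharing. The contribution of $P^*$ makes this inequality strict for every set that meets $[S]$.

For $\mathcal A,\mathcal A'\subseteq[N]$ with intersection $\mathcal O$, the chain rule gives

$$I_B(\mathcal A)=I_B(\mathcal A\setminus\mathcal A')+I(U_{\mathcal O};B|U_{\mathcal A^c},Q),$$

$$I_E(\mathcal A')=I_E(\mathcal A'\setminus\mathcal A)+I(U_{\mathcal O};E|U_{\mathcal A'\setminus\mathcal A},Q).$$

Together with (18), this yields

$$I_B(\mathcal A)-I_E(\mathcal A')\ge I_B(\mathcal A\setminus\mathcal A')-I_E(\mathcal A'\setminus\mathcal A). \tag{19}$$

### A. Selecting the Variables to Decode

Call a set $\mathcal Z$ with $[S]\subseteq\mathcal Z\subseteq[N]$ *sufficient* if

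$$I(U_{\mathcal A};B|U_{\mathcal Z\setminus\mathcal A},Q)=I_B(\mathcal A)\quad\text{for all }\mathcal A\subseteq\mathcal Z.$$

The set $[N]$ is sufficient. Let $\mathcal Z$ be a minimal sufficient set. We claim that

$$I_E(\mathcal A)<I_B(\mathcal A)\quad\text{for all nonempty }\mathcal A\subseteq\mathcal Z. \tag{20}$$

Suppose equality holds for such a set $\mathcal A$. Then $\mathcal A$ is disjoint from $[S]$, and by (18) the value $I(U_{\mathcal A};B|U_{\mathcal F},Q)$ is the same for every $\mathcal F\subseteq\mathcal A^c$. Put $\mathcal Z'=\mathcal Z\setminus\mathcal A$. For $\mathcal A'\subseteq\mathcal Z'$, the chain rule gives

$$\begin{aligned}&I(U_{\mathcal A'};B|U_{\mathcal Z\setminus\mathcal A'},Q)-I(U_{\mathcal A'};B|U_{\mathcal Z'\setminus\mathcal A'},Q)\\&\qquad=I(U_{\mathcal A};B|U_{\mathcal Z'},Q)-I(U_{\mathcal A};B|U_{\mathcal Z'\setminus\mathcal A'},Q)=0.\end{aligned}$$

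Thus $\mathcal Z'$ is sufficient, contradicting minimality.

### B. Selecting the Dummy Rates

We extend $R$ to $\mathcal Z$ while preserving (17). This is a strict version of the projection property of generalized polymatroids [28].

Suppose that (17) holds for all nonempty subsets of $\mathcal Y$, where $[S]\subseteq\mathcal Y\subsetneq\mathcal Z$. Take $v\in\mathcal Z\setminus\mathcal Y$. A suitable $R_v$ exists if

$$I_E(\mathcal A'\cup\{v\})-R(\mathcal A')<I_B(\mathcal A\cup\{v\})-R(\mathcal A)\quad\text{for all }\mathcal A,\mathcal A'\subseteq\mathcal Y.$$

For $\mathcal A=\mathcal A'$ this is (20). Otherwise, (17) and (19) give

$$R(\mathcal A)-R(\mathcal A')<I_B(\mathcal A\setminus\mathcal A')-I_E(\mathcal A'\setminus\mathcal A)\le I_B(\mathcal A\cup\{v\})-I_E(\mathcal A'\cup\{v\}).$$

The new rate is positive, because $R_v>I_E(\{v\})\ge0$. By induction, (17) holds for all nonempty subsets of $\mathcal Z$.

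### C. Encoding and Decoding

If $S+t\in\mathcal Z$, Transmitter $t$ privately draws a uniform dummy message of rate $R_{S+t}$ and uses it to select a codeword $V_t^n$. Otherwise it draws $V_t^n$ i.i.d. These are stochastic encoders. They induce the memoryless maps $(Q,U_{\mathcal Z})\mapsto\rho_{B|Q,U_{\mathcal Z}}$ and $(Q,U_{\mathcal Z})\mapsto\rho_{E|Q,U_{\mathcal Z}}$.

By (17) and the sufficiency of $\mathcal Z$, both parts of Lemma 4 apply to these maps. Some choice of codebooks therefore has $\epsilon_n\to0$ and $\delta_n\to0$, with the receiver decoding all messages and discarding the dummy ones. Since $\mathcal C_{\rm st}(0,0)$ is closed, $\mathcal R_{\rm st}\subseteq\mathcal C_{\rm st}(0,0)\subseteq\mathcal C_{\rm st}(\epsilon,\delta)$. ∎

## References

[1] B. A. Bash, D. Goeckel, and D. Towsley, "Limits of reliable communication with low probability of detection on AWGN channels," *IEEE J. Sel. Areas Commun.*, vol. 31, no. 9, 2013.

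[2] M. R. Bloch, "Covert communication over noisy channels: A resolvability perspective," *IEEE Trans. Inf. Theory*, vol. 62, no. 5, 2016.

[3] L. Wang, G. W. Wornell, and L. Zheng, "Fundamental limits of communication with low probability of detection," *IEEE Trans. Inf. Theory*, vol. 62, no. 6, 2016.

[4] K. S. K. Arumugam and M. R. Bloch, "Covert communication over a K-user multiple-access channel," *IEEE Trans. Inf. Theory*, vol. 65, no. 11, 2019.

[5] T. V. Sobers, B. A. Bash, S. Guha, D. Towsley, and D. Goeckel, "Covert communication in the presence of an uninformed jammer," *IEEE Trans. Wireless Commun.*, vol. 16, no. 9, 2017.

[6] S.-H. Lee, L. Wang, A. Khisti, and G. W. Wornell, "Covert communication with channel-state information at the transmitter," *IEEE Trans. Inf. Forensics Security*, vol. 13, no. 9, 2018.

[7] B. A. Bash *et al.*, "Quantum-secure covert communication on bosonic channels," *Nature Commun.*, vol. 6, 2015.

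[8] M. S. Bullock *et al.*, "Fundamental limits of covert communication over classical-quantum channels," *IEEE Trans. Inf. Theory*, vol. 71, no. 4, 2025.

[9] H. ZivariFard and X. Wang, "Keyless covert communication over quantum MACs with general message sets," arXiv:2607.08898, 2026.

[10] H. ZivariFard, X. Wang, and A. Ashikhmin, "From classical to quantum channels: Achieving positive covert rates," arXiv:2609.36162, 2026.

[11] H. Tyagi and S. Watanabe, "Strong converse using change of measure arguments," *IEEE Trans. Inf. Theory*, vol. 66, no. 2, 2020.

[12] P. Erdős, "On extremal problems of graphs and generalized graphs," *Israel J. Math.*, vol. 2, 1964.

[13] P. Sen, "Unions, intersections and a one-shot quantum joint typicality lemma," *Sādhanā*, vol. 46, 2021.

[14] M. M. Wilde, "Quantum simultaneous decoding via pretty-good measurements of tilted states," arXiv:2610.15955, 2026.

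[15] H.-C. Cheng, L. Gao, and M. Berta, "Quantum broadcast channel simulation via multipartite convex splitting," arXiv:2304.12056, 2023.

[16] P. Colomer and A. Winter, "Decoupling by local random unitaries without simultaneous smoothing, and applications to multi-user quantum information tasks," *Commun. Math. Phys.*, vol. 405, 2024.

[17] T. S. Han, "The capacity region of general multiple-access channel with certain correlated sources," *Inf. Control*, vol. 40, 1979.

[18] D. Gündüz and O. Simeone, "On the capacity region of a multiple access channel with common messages," in *Proc. IEEE ISIT*, 2010.

[19] G. Dueck, "The strong converse of the coding theorem for the multiple-access channel," *J. Combin. Inform. Syst. Sci.*, vol. 6, 1981.

[20] R. Ahlswede, "An elementary proof of the strong converse theorem for the multiple-access channel," *J. Combin. Inform. Syst. Sci.*, vol. 7, 1982.

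[21] R. Ahlswede and N. Cai, "A strong converse theorem for quantum multiple access channels," in *General Theory of Information Transfer and Combinatorics*, LNCS 4123. Springer, 2006.

[22] Y. Steinberg, "Resolvability theory for the multiple-access channel," *IEEE Trans. Inf. Theory*, vol. 44, no. 2, 1998.

[23] J. Hou and G. Kramer, "Effective secrecy: Reliability, confusion and stealth," arXiv:1311.1411, 2013.

[24] M. Tahmasbi and M. R. Bloch, "First- and second-order asymptotics in covert communication," *IEEE Trans. Inf. Theory*, vol. 65, no. 4, 2019.

[25] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, vol. 24, no. 3, 1978.

[26] A. W. Harrow, C. Y.-Y. Lin, and A. Montanaro, "Sequential measurements, disturbance and property testing," in *Proc. ACM-SIAM SODA*, 2017.

[27] O. Kallenberg, *Probabilistic Symmetries and Invariance Principles*. Springer, 2005.

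[28] A. Frank and É. Tardos, "Generalized polymatroids and submodular flows," *Math. Program.*, vol. 42, 1988.
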